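# Adaptive Control with Infinitely Many Unmatched Parameters: Sharp Worst-Case Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when adaptive control based on a model-parameterized Lyapunov function extends to infinitely many unmatched parameters. The parameter enters linearly and lies in a Hilbert ball of radius $R$, and the Lyapunov function is known on the ball of radius $3R$. The state is measured exactly and there are no disturbances. Suppose the parameter gradient of the Lyapunov function is bounded by an operator $T$, and its parameter Hessian by $K\le\infty$, uniformly in the state. The least overshoot of this function that can be guaranteed over all such systems is then
$$\sup_{0\le\beta\le\|T\|_{\rm HS}}\big(R\beta-\beta^2/2K\big),$$
up to an additive $3R\|T\|$. The upper bound comes from an explicit adaptation law, and the lower bound holds against every deterministic causal controller. Two sharp thresholds are proved in the same worst-case sense. A Lipschitz parameter gradient suffices for regulation, whereas a Hölder gradient of any smaller exponent suffices exactly when $T$ is Hilbert–Schmidt. When the bounds grow with the level of the Lyapunov function, an integral test decides regulability in infinite dimension.

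## I. Introduction

When model uncertainty lies outside the span of the control input, a stabilizing Lyapunov function generally depends on the unknown parameter, and every update of the estimate can increase it. Lopez and Slotine [1] proposed to design one control Lyapunov function for each model and to absorb these increases by rescaling the adaptation gain; see also [2]. Their bound does not involve the number of parameters, and they suggest treating nonparametric uncertainty through basis functions. This raises a basic question. Does a certificate for each model remain sufficient as the number of parameters tends to infinity, and at what cost?

For finitely many parameters, classical designs use matching or growth conditions [3]–[5], or adaptive control Lyapunov functions [6]. The event-triggered scheme of [7] needs no growth condition. Its proof relies on the estimate changing at most as many times as there are parameters. Nonparametric or nearly dimension-free controllers are available for matched uncertainty [8], [9]. Limits valid for all controllers are known for discrete-time nonparametric systems [10] and for linear systems of growing state dimension [11].

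This work answers the question for linearly parameterized continuous-time systems with exact state measurement and no disturbances. The answer depends on the *sensitivity* and *curvature* of the certificate, which bound its first and second parameter derivatives.

- Theorems 1 and 2 determine the optimal worst-case overshoot up to a term independent of the number of parameters.
- Theorem 3 shows that a Lipschitz parameter gradient removes all dependence on dimension. For every smaller Hölder exponent, the sensitivity must be Hilbert–Schmidt.
- Theorem 4 identifies the exact growth condition needed in infinite dimension.

Necessity is always meant for a class of certificates: when a condition fails, some smooth single-input system in the class, with at most six states, defeats every deterministic causal controller. The examples also show that Theorem 1 of [1] does not hold as stated (Remark 3).

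Several ingredients have precedents. Estimation from the Lyapunov equation is due to Pomet and Praly [4]. Shifting the estimate through a fixed-point equation is due to Praly [5], and Proposition 1 is a Hilbert-space form of that idea. Choosing a worst-case parameter against a least-squares penalty appears in minimax adaptive control [12]. The lower bounds borrow the coordinate-by-coordinate adversary of convex body chasing [13], a problem linked to control in [14], and Cover's potential argument for sequential prediction [15].

*Notation:* $H$ is a real separable Hilbert space, possibly $\mathbb R^p$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$, and the latter may be infinite. The gradient in the parameter is $\nabla$. For an orthonormal sequence $(e_k)$, write $\theta_k=\langle e_k,\theta\rangle$. With $1/\infty=0$ and $1/0=\infty$, define
$$\Lambda(r,a,K)=\sup_{0\le\beta\le a}\Big(\beta|r|-\frac{\beta^2}{2K}\Big).$$

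## II. Problem Formulation

Consider
$$\dot x=f(x,t)-\Delta(x,t)^*\theta+B(x,t)u,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\Delta(x,t):\mathbb R^n\to H$ is linear. The maps $f,\Delta,B$ are known, $C^1$, and bounded for bounded $x$, uniformly in $t\ge0$. The constant parameter $\theta$ is unknown and satisfies $|\theta|\le R$. Let $\mathcal B$ be the closed ball of radius $3R$ in $H$.

A *controller* is any deterministic rule that assigns $u(t)$ from $x|_{[0,t]}$ and yields, for each $\theta$, a unique maximal solution with locally integrable input. It may use all the known data and any amount of memory. The system is *adaptively regulable* if, for each initial state $x_0$, some controller makes the solution exist for all $t\ge0$ and converge to zero whenever $|\theta|\le R$.

## III. Nonparametric Adaptive Control

### A. Overview

Sensitivity and curvature are defined first, and finite curvature is shown to suffice for a direct adaptation law. A composite law then exploits both quantities. The last subsection gives the matching lower bounds and the two thresholds. The systems used in the lower bounds are constructed in the Appendix.

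### B. Sensitivity and Curvature

**Definition 1** (cf. [1]). A $C^2$ function $V(x,\theta,t)$, together with a $C^1$ feedback $\kappa(x,\theta,t)$, is an *unmatched control Lyapunov function* (uclf) if, for all $\theta\in\mathcal B$,
$$\alpha_1(|x|)\le V\le\alpha_2(|x|),\qquad q:=-\frac{\partial V}{\partial t}-\frac{\partial V}{\partial x}\big(f-\Delta^*\theta+B\kappa\big)\ge Q(x).$$
Here $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $Q$ is continuous and positive definite. In addition, $\kappa$ and the first derivatives of $V$ are bounded for bounded $x$, uniformly in $\theta\in\mathcal B$ and $t$.

**Definition 2.** A uclf has *sensitivity* $T$, a bounded operator on $H$, if
$$|\langle\nabla V,\zeta\rangle|\le|T\zeta|.\tag{2}$$
It has *curvature* $K\in(0,\infty]$ if
$$\langle\zeta,\nabla^2V\,\zeta\rangle\le K|\zeta|^2.\tag{3}$$
Each inequality is required for all $x$, $t$, $\theta\in\mathcal B$ and $\zeta\in H$. The value $K=\infty$ imposes no condition.

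The case $T=0$ is a common Lyapunov function, as with matched uncertainty. For a quadratic-like certificate $E$, the definition is typically applied to $V=\ln(1+E)$.

In both laws below the control is $u=\kappa(x,\hat\theta,t)$, and
$$\phi:=\Delta(x,t)\frac{\partial V}{\partial x}(x,\hat\theta,t)^\top.$$
Time arguments are omitted from now on. With $V$ and $q$ evaluated at $\hat\theta$,
$$\frac{\partial V}{\partial t}+\frac{\partial V}{\partial x}\dot x=-q+\langle\phi,\hat\theta-\theta\rangle.\tag{4}$$

**Proposition 1.** *Let (1) have a uclf with curvature $K<\infty$, and let $0<\eta<1/K$. With*
$$\dot\omega=\phi,\qquad \hat\theta=\arg\max_{\vartheta\in\mathcal B}\Big\{V(x,\vartheta)-\langle\omega,\vartheta\rangle-\frac{|\vartheta|^2}{2\eta}\Big\},$$
*the signals $x,\omega,u$ are bounded and $x\to0$.*

*Proof.* The objective is strongly concave, so its maximizer is unique and locally Lipschitz in $(x,\omega,t)$. Let
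$$W=\max_{\vartheta\in\mathcal B}\Big\{V(x,\vartheta)-\langle\omega,\vartheta-\theta\rangle-\frac{|\vartheta|^2}{2\eta}\Big\}.$$
The envelope theorem and (4) give $\dot W=-q$. The choices $\vartheta=\theta$ and $\vartheta=\theta-2R\omega/|\omega|$ give
$$W\ge V(x,\theta)-\frac{R^2}{2\eta},\qquad W\ge2R|\omega|-\frac{9R^2}{2\eta}.$$
Hence $x,\omega,u,\dot x,\dot\omega$ are bounded, the solution is global, and $\int_0^\infty Q(x)\,dt<\infty$. Barbalat's lemma gives $x\to0$. ∎

### C. A Composite Adaptation Law

The next law has states $\omega,\mu\in H$, a self-adjoint operator $P$, and a scalar $z$. It does not use $\dot x$. For constants $\eta\ge0$ and $\varepsilon>0$, the applied estimate solves
$$\hat\theta=\mu+\eta P(g-\omega),\qquad g:=\nabla V(x,\hat\theta).\tag{5}$$
Define
$$\sigma=\langle\omega,P\omega\rangle,\qquad c=\langle g,P\omega\rangle-\sigma,\qquad e=V(x,\hat\theta)-z-\tfrac\eta2\big(\langle g,Pg\rangle-\sigma\big).$$
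The adaptation gain is $w=|\phi|^4/\rho^3$, where $\rho(t)=\frac13\varepsilon^2\exp(-t)$. The law is
$$\begin{aligned}\dot\omega&=\phi,&\dot\mu&=-we\,P\omega,\\ \dot P&=-w\,P\omega\otimes P\omega,\qquad&\dot z&=-q-wce-\tfrac\eta2wc^2.\end{aligned}\tag{6}$$
It starts from $\omega=\mu=0$ and $P=I$, with $z(0)$ chosen so that $e(0)=0$.

**Theorem 1.** *Let (1) have a uclf with sensitivity $T$ and curvature $K$. Suppose that either*

- *$\eta=0$ and $T$ is Hilbert–Schmidt, or*
- *$0<\eta<1/K$, $\ \eta\|T\|\le R$ and $\eta\varepsilon<R$.*

*Then the solution of (1), (5), (6) is global, $x,\hat\theta,u$ are bounded, and $x\to0$. Moreover,*
$$V(x(t),\theta)+\int_0^tq\le V(x_0,\theta)+\Lambda\big(R,\|T\|_{\rm HS},1/\eta\big)+\tfrac52R\|T\|+2R\varepsilon.\tag{7}$$

*Proof.* *Step 1: the law is well defined.* For $\eta=0$, put $W=V(x,\mu)-\langle\omega,\mu\rangle$. For $\eta>0$, put
$$W=\max_{\vartheta\in\mathcal B}\Big\{V(x,\vartheta)-\langle\omega,\vartheta\rangle-\frac1{2\eta}\langle\vartheta-\mu,P^{-1}(\vartheta-\mu)\rangle\Big\}.$$
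Consider a state at which
$$P\text{ is invertible},\qquad0\preceq P\preceq I,\qquad|\mu|\le R,\qquad\sigma\le\varepsilon^2.\tag{8}$$
The objective is strongly concave there. At its maximizer $\hat\theta$, optimality in the direction of $\mu$ gives
$$\langle\hat\theta-\mu,P^{-1}(\hat\theta-\mu)\rangle\le\eta\langle g-\omega,\hat\theta-\mu\rangle.$$
It follows that
$$|\hat\theta-\mu|\le\eta|P^{1/2}(g-\omega)|\le\eta(\|T\|+\varepsilon)<2R.$$
The maximizer is therefore interior, and it is the unique solution of (5) in $\mathcal B$. By the implicit function theorem it is $C^1$ near the given state. The closed loop thus has a unique local solution.

*Step 2: $e$ is a prediction error.* Substituting (5) into $W$ shows that
$$e=W+\langle\omega,\mu\rangle-z.$$
Since $\frac d{dt}P^{-1}=w\,\omega\otimes\omega$, the envelope theorem and (4) give
$$\dot W=-q-\langle\phi,\theta\rangle-wce-\tfrac\eta2wc^2=\dot z-\langle\dot\omega,\theta\rangle.$$
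For $\eta=0$ the same formula follows from the chain rule. Hence $z=W+\langle\omega,\theta\rangle$ and $e=\langle\omega,\mu-\theta\rangle$.

It follows that $P^{-1}(\mu-\theta)$ is constant, so
$$\mu=(I-P)\theta,\qquad e=-\langle P\omega,\theta\rangle.$$
For every fixed $\zeta\in H$,
$$\int_0^tw\langle P\omega,\zeta\rangle^2=\langle\zeta,(I-P(t))\zeta\rangle\le|\zeta|^2.$$
Take $\zeta=\theta$, and then sum over $\zeta=T^*e_k$ for an orthonormal basis $(e_k)$. This gives
$$\int_0^twe^2\le R^2,\qquad\int_0^tw|TP\omega|^2\le\|T\|_{\rm HS}^2.\tag{9}$$

Next, $|P\omega|^2\le\sigma$ and Young's inequality give
$$\dot\sigma\le2|\phi|\sqrt\sigma-w\sigma^2=2(w\sigma^2)^{1/4}\rho^{3/4}-w\sigma^2\le\tfrac32\rho-\tfrac12w\sigma^2.$$
Therefore
$$\sigma\le\varepsilon^2,\qquad\int_0^tw\sigma^2\le\varepsilon^2,\qquad|e|\le R\varepsilon.\tag{10}$$
In particular, (8) persists along the solution.

*Step 3: the bound.* Let $\beta=(\int_0^twc^2)^{1/2}$. By (2), (9) and (10), $\beta\le\|T\|_{\rm HS}+\varepsilon$. Integrating $\dot z$ and applying the Cauchy–Schwarz inequality,
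$$z(t)+\int_0^tq\le z(0)+R\beta-\tfrac\eta2\beta^2\le z(0)+\Lambda\big(R,\|T\|_{\rm HS},1/\eta\big)+R\varepsilon.$$
Choosing $\vartheta=\mu$ in $W$ gives $V(x,\mu)\le z+e$. Also,
$$z(0)=W(0)\le V(x_0,0)+\tfrac\eta2\|T\|^2\le V(x_0,0)+\tfrac12R\|T\|.$$
Since $|\mu-\theta|\le R$, replacing $V(x,\mu)$ by $V(x,\theta)$ costs at most $R\|T\|$. So does replacing $V(x_0,0)$ by $V(x_0,\theta)$. This proves (7).

Thus $x,u,\dot x$ are bounded. On a finite time interval, $P^{-1}$ and all right-hand sides of (6) are bounded. The state then has a limit satisfying (8), and the solution continues. Finally, (7) and Barbalat's lemma give $x\to0$. ∎

**Remark 1.** For $\eta=0$ the law is certainty equivalence with a regularized least-squares estimate. In that case Steps 1 and 2 use neither (2) nor (3), and (9) holds for every operator $T$.

**Remark 2.** The proof uses only that $\rho$ is positive and $\int\rho\le\varepsilon^2/3$. One may instead take $\rho=\varepsilon^2\dot J/(3(1+J)^2)$, where $\dot J=q+\exp(-t)$ and $J(0)=0$. The gain $w$ is then bounded if $|\phi|^4=O(q^3)$ on bounded sets.

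### D. Limits of Adaptation

The following two lemmas are proved in the Appendix. Their systems are smooth, time-invariant and single-input, and their Lyapunov inequalities hold for every $\theta\in H$.

**Lemma 1.** *Let $(e_k)$ be a finite or infinite orthonormal sequence and let $t_*\in(0,1)$. Let $\pi_k$ be smooth, even, convex functions with $\pi_k(0)=0$, and let $\delta_k>0$ satisfy $\sum\delta_k^2\le R^2$. Let*
$$1\le v_k\le v_{k+1}\le v_k+\pi_k(\delta_k),$$
*with $v_k\to\infty$ in the infinite case. Then there are a system on $\mathbb R^4$, a uclf $V\ge\ln|x|$, and a state $x_0$ with $V(x_0,\cdot)=v_1+3$, such that:*

*(i) For each $x$, the function $V(x,\cdot)$ on $\mathcal B$ is constant or equals $c_0+c_1\pi_k(c_2\theta_k+c_3)$ for some $k$, with $c_0\ge v_k$ and $c_1,c_2\in[0,1]$.*

*(ii) For every controller there is $|\theta|\le R$ for which the solution does not exist on $[0,t_*]$ or, in the finite case,*
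$$\ln|x(t_*)|\ge V(x_0,\theta)+\sum_k\pi_k(\delta_k)-t_*.$$

**Lemma 2.** *Let $T$ be bounded but not Hilbert–Schmidt, and let $0<\alpha<1$. There is a system on $\mathbb R^6$ with a uclf of sensitivity $T$ such that*
$$|\langle\nabla V(x,\theta)-\nabla V(x,\theta'),\zeta\rangle|\le|T(\theta-\theta')|^\alpha\,|T\zeta|\tag{11}$$
*for all $x,\zeta$ and all $\theta,\theta'\in\mathcal B$. With $\theta$ known, the closed loop is globally exponentially stable, uniformly in $\theta$. From a certain initial state, every controller fails to produce a solution on $[0,1]$ for some $|\theta|\le R$.*

Two elementary facts will be used.

First, for bounded $T\ne0$ there are orthonormal vectors $e_k$ and numbers $a_k>0$ with
$$a_k|\langle e_k,\zeta\rangle|\le|T\zeta|,\qquad\sum_ka_k^2=\|T\|_{\rm HS}^2.\tag{12}$$
For compact $T$, take its right singular vectors and singular values. Otherwise, for some $a>0$ the spectral subspace of $(T^*T)^{1/2}$ for $[a,\infty)$ is infinite-dimensional. Choose the $e_k$ there and set $a_k=a$.

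Second, for finite $a$, mollify $\Lambda(\cdot,a,K)$ with an even kernel and subtract the value at zero. This gives smooth, even, convex functions $\pi$ that approximate $\Lambda(\cdot,a,K)$ uniformly and satisfy $\pi(0)=0$, $|\pi'|\le a$ and $\pi''\le K$.

Define the *minimax overshoot*
$$\mathcal O(T,K)=\sup\ \inf_{\text{controllers}}\ \sup_{|\theta|\le R,\ t\ge0}\big[V(x(t),\theta)-V(x_0,\theta)\big].$$
The outer supremum is over all systems (1), all their uclfs with sensitivity $T$ and curvature $K$, and all $x_0$. A solution that is not global counts as $+\infty$.

**Theorem 2.** *For every bounded $T$ and every $K\in(0,\infty]$,*
$$\Lambda(R,\|T\|_{\rm HS},K)\le\mathcal O(T,K)\le\Lambda(R,\|T\|_{\rm HS},K)+3R\|T\|.$$

*Proof.* For the upper bound, assume the right side is finite and apply Theorem 1 with $\varepsilon\to0$.

- If $K=\infty$, take $\eta=0$.
- If $\|T\|/R\le K<\infty$, let $\eta$ increase to $1/K$.
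- If $K<\|T\|/R$, take $\eta=R/\|T\|$. The term $\Lambda$ in (7) is then at most $R^2/2\eta=R\|T\|/2$.

For the lower bound, assume $T\ne0$ and keep finitely many terms of (12). Put $b^2=\sum a_k^2$, $\delta_k=Ra_k/b$ and $v_k=1$. Apply Lemma 1 with $\pi_k$ approximating $\Lambda(\cdot,a_k,K)$. By (i), the uclf has sensitivity $T$ and curvature $K$. For any $\beta\in[0,b]$, testing the $k$th supremum at $\beta a_k/b$ gives
$$\sum_k\Lambda(\delta_k,a_k,K)\ge R\beta-\frac{\beta^2}{2K}.$$
Now use (ii), let $t_*$ and the approximation errors tend to zero, and let $b$ increase to $\|T\|_{\rm HS}$. ∎

**Remark 3.** For $H=\mathbb R^p$ and $T=LI$, the leading term is $LR\sqrt p$ if $K=\infty$. It is at most $KR^2/2$ for every $p$ if $K<\infty$.

This contradicts [1, Thm. 1]. Take the system in the proof with $L=1$ and $K=\infty$. The function $\exp(V)-1$ is a uclf in the sense of [1], and its initial value does not depend on $p$. Run the law of [1] from the estimate zero, with identity gain matrix and its other design choices fixed. Its Lyapunov function bounds $x$ and $\hat\theta$ independently of $p$ for as long as the solution exists. By Lemma 1(ii), for large $p$ and some $\theta$ the solution must cease to exist. The gain-scaling variable therefore escapes in finite time, a possibility that the proof in [1] does not exclude.

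**Theorem 3.** *Fix a bounded $T$ and $\alpha\in(0,1]$. Consider the systems having a uclf of sensitivity $T$ that satisfies (11). If $\alpha=1$, all of them are adaptively regulable. If $\alpha<1$, all of them are adaptively regulable if and only if $T$ is Hilbert–Schmidt.*

*Proof.* If $\alpha=1$, then (11) gives $\nabla^2V\preceq\|T\|^2I$, and Proposition 1 applies. If $\alpha<1$, sufficiency is Theorem 1 with $\eta=0$, and necessity is Lemma 2. ∎

The bounds (2) and (3) may also depend on the level of $V$. Let $b,K:[0,\infty)\to(0,\infty]$ be nondecreasing. A uclf has *growth* $(b,K)$ if, on each set $\{V\le v\}$, it satisfies (3) with the constant $K(v)$ and (2) with some $T_v$ such that $\|T_v\|_{\rm HS}\le b(v)$. An infinite value imposes no condition.

**Theorem 4.** *Let $H$ be infinite-dimensional. Every system with a uclf of growth $(b,K)$ is adaptively regulable if and only if*
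$$\int_1^\infty\Big(\frac v{b(v)^2}+\frac1{K(v)}\Big)dv=\infty.\tag{13}$$

*Proof.* Write $b_j=b(2^j)$ and $K_j=K(2^j)$. By monotonicity, the two integrals in (13) diverge exactly when $\sum4^j/b_j^2$ and $\sum2^j/K_j$ do, respectively.

Suppose $\int dv/K=\infty$. Define $\Phi(0)=0$ and let $\Phi'(v)$ be the average of $1/K$ over $[v,v+1]$ against a fixed smooth kernel. Then $\Phi$ is smooth, increasing, concave and unbounded, and $\Phi'K\le1$. Hence $\Phi\circ V$ is a uclf with curvature $1$, and Proposition 1 applies.

Suppose $\sum4^j/b_j^2=\infty$. Use (6) with $\eta=0$, so that $V(x,\mu)=z+e$. On any time interval $[t_1,t_2]$ where $V(x,\mu)\le v$, Remark 1, (9) and (10) give
$$V(x,\mu)\Big|_{t_1}^{t_2}+\int_{t_1}^{t_2}q\le\big(b(v)+\varepsilon\big)\Big(\int_{t_1}^{t_2}we^2\Big)^{1/2}+2R\varepsilon.\tag{14}$$
If $V(x,\mu)$ were unbounded, we could apply (14) between the first hitting times of $2^j$ and $2^{j+1}$ for all large $j$. This would give
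$$R^2\ge\int we^2\ge\sum_{j\ge j_0}\Big(\frac{2^j-2R\varepsilon}{b_{j+1}+\varepsilon}\Big)^2=\infty.$$
So $x$ is bounded, and (14) bounds $\int q$. Global existence and convergence follow as in Theorem 1.

Now suppose both series converge. Replacing $b_j$ and $K_j$ by their minima with $4^j$ makes them finite and preserves convergence. Define
$$a_i^{-2}=2\sum_{j\ge i}2^{j-i}b_j^{-2}.$$
Then $a_i^2\le2^{i-j-1}b_j^2$ for $i\le j$. Summing this inequality, and exchanging the order of summation in the definition, gives
$$\sum_{i\le j}a_i^2\le b_j^2,\qquad\sum_i\frac{4^i}{a_i^2}\le4\sum_j\frac{4^j}{b_j^2}<\infty.$$
Put
$$\delta_j=\max\big\{2^{j+2}/a_j,\ (2^{j+2}/K_j)^{1/2}\big\}.$$
This sequence is square-summable, so $\sum_{j\ge j_0}\delta_j^2\le R^2$ for some $j_0\ge1$. Since $\Lambda(\delta,a,K)\ge\frac12\min\{a\delta,K\delta^2\}$, we can choose $\pi_j$ with
$$|\pi_j'|\le a_j,\qquad\pi_j''\le K_j,\qquad\pi_j(\delta_j)\ge2^j.$$
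Apply Lemma 1 to the indices $j\ge j_0$ with $v_j=2^j$. By (i), the uclf has growth $(b,K)$, with
$$T_v=\sum_{j\ge j_0,\ 2^j\le v}a_j\,e_j\otimes e_j.$$
By (ii), the system is not adaptively regulable. ∎

Linear growth of either parameter derivative, the type of condition used in [3]–[5], satisfies (13) when the first derivative is measured in the Hilbert–Schmidt sense. If $b$ and $K$ both grow like $v^{1+\epsilon}$ with $\epsilon>0$, regulation can be impossible.

## IV. Examples

### A. Example 1: Strict-Feedback System with an Unknown Function

Consider
$$\dot x_1=x_2-\theta(x_1),\qquad\dot x_2=x_3,\qquad\dot x_3=u,$$
where $H$ consists of the functions in the Sobolev space $H^5(\mathbb R)$ that vanish at zero. In the coordinates
$$y=\big(x_1,\ x_2-\theta(x_1),\ x_3-\theta'(x_1)(x_2-\theta(x_1))\big),$$
feedback linearization gives a stable linear system with a Lyapunov matrix $S$. On $\mathcal B$, the norms $|y|$ and $|x|$ are comparable, and the first two parameter derivatives of $y$ are $O(|y|)$. Thus $V=\ln(1+y^\top Sy)$ has finite curvature. Proposition 1 gives exact regulation without truncating a basis.

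### B. Example 2: Contracting Systems

Let $M_\theta$ be a parameter-dependent control contraction metric [1], [16], and let $E_\theta(x)$ be the Riemannian energy from $x$ to the origin. Assume that $E$, with its feedback, satisfies Definition 1, including the $C^2$ requirement. Suppose
$$-|T\zeta|M\preceq D_\theta M[\zeta]\preceq|T\zeta|M,\qquad D_\theta^2M[\zeta,\zeta]\preceq K|\zeta|^2M.$$
As a function of the parameter, the energy of a fixed minimizing geodesic touches $E$ from above. Hence $|\langle\nabla E,\zeta\rangle|\le|T\zeta|E$ and $\nabla^2E\preceq KE\,I$.

For any $c>0$, the function $\ln(1+E/c)$ therefore has sensitivity $T$ and curvature $K$. If $K<\infty$ or $T$ is Hilbert–Schmidt, then for any $\epsilon>0$ the law (6) can be tuned so that $x\to0$ and
$$c+E_\theta(x(t))\le\exp\big(\Lambda(R,\|T\|_{\rm HS},K)+3R\|T\|+\epsilon\big)\,\big(c+E_\theta(x_0)\big).$$

## V. Concluding Remarks

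With infinitely many unmatched parameters, a Lyapunov function for each model does not guarantee that an adaptive controller exists. In the worst case, the cost of adaptation is set by the Hilbert–Schmidt norm of the sensitivity and by the curvature. When a family of policies and certificates is learned for later adaptation, an upper bound on the parameter Hessian is therefore a useful training constraint.

The results concern boundedness and regulation without noise, and the laws are infinite-dimensional when $H$ is. The lower bounds use general Lyapunov functions. Whether they also hold within the smaller class of systems with contraction metrics is left open.

## VI. Appendix

### A. Embedding Gates in a Smooth System

On the half-space $x_n>0$, use the coordinates
$$\ell=\ln|x|,\qquad\xi=(x_1,\dots,x_{n-1})/x_n.$$
The vector field $-x$ becomes $-\partial_\ell$. The first component of $\xi$, denoted $\tau$, serves as a clock.

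Fix a compact set $Z$ inside a bounded open set $O\subset\mathbb R^{n-1}$. Fix nondecreasing levels $v_k\ge1$ and disjoint compact intervals $I_1<I_2<\cdots$ in $(0,t_*)$. If there are infinitely many, let $v_k\to\infty$ and let the intervals accumulate at $t_*$.

A *gate* on $I_k$ consists of three smooth objects, each involving finitely many coordinates of $\theta$:

- a vector field $X_k$, affine in $(\theta,u)$, with no $\tau$-component;
- a function $\Psi_k(\xi,\theta)\ge0$;
- a feedback $\kappa_k(\xi,\theta)$.

Both $X_k$ and $\Psi_k$ vanish for $\tau\notin I_k$, and
$$(\partial_\tau+X_k)(\ell+\Psi_k)\le\tfrac12\qquad\text{for }\xi\in O,\ \theta\in H,\ u=\kappa_k.\tag{15}$$

To assemble the gates, choose the following smooth functions.

- $v(\tau)\ge v_1$ is nondecreasing and equals $v_k$ on $I_k$. In the infinite case it is defined for $\tau<t_*$, and we set $v=\infty$ afterwards.
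- $\chi$ is nondecreasing, equal to $0$ on $[-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\Gamma_0(\xi),\Gamma_1(\xi)\in[0,1]$ have compact support in $O$, with $\Gamma_0=1$ near $Z$ and $\Gamma_1=1$ near the support of $\Gamma_0$.
- $V_0$ is radial, with $V_0(0)=0$, $(\partial V_0/\partial x)x>0$ for $x\ne0$, $V_0\ge\ell$, and $V_0=\ell$ for $\ell\ge1$.

With $\Gamma=\chi(\ell-v(\tau)-1)\Gamma_0(\xi)$, define
$$\dot x=-x+\Gamma\Big(\partial_\tau+\sum_kX_k\Big),\qquad V=V_0+\chi(\ell-v(\tau))\,\Gamma_1(\xi)\sum_k\Psi_k.\tag{16}$$
Only finitely many gates contribute on a bounded set of $x$, and the added terms extend smoothly by zero to $\mathbb R^n$. Thus (16) has the form (1).

The closed sets $\operatorname{supp}\Gamma\cap\{\tau\in I_k\}$ are disjoint and locally finite. Cutoffs in $x$ therefore give a smooth $\kappa$ equal to $\kappa_k$ on each of them.

Since $\chi'\ge0$ and $\Psi_k\ge0$, the derivative of $V$ along $-x$ is at most $-(\partial V_0/\partial x)x$. Where $\Gamma>0$, we have $V=\ell+\sum\Psi_k$ and $(\partial V_0/\partial x)x=1$. By (15), $V$ is a uclf with $Q=\frac12(\partial V_0/\partial x)x$.

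Finally, $\Gamma=1$ near every point with
$$\xi\in Z,\qquad\ell>v(\tau)+2.\tag{17}$$
There $\dot\tau=1$, and apart from the action of the gates, $\ell$ decreases at unit rate.

### B. Proof of Lemma 1

Take $\xi=(\tau,y,d)$ and
$$Z=[0,1]\times[-13R,13R]\times[-R,R],\qquad O=(-2,2)\times(-14R,14R)\times(-2R,2R).$$
Let $S$ be smooth, equal to the identity on $[-5R,5R]$, and bounded in absolute value by $6R$. Let $\psi(y)\in[0,1]$ be smooth, equal to $1$ for $|y|\le12R$ and to $0$ for $|y|\ge13R$. In gate $k$, write $\pi=\pi_k$ and $\bar\theta=S(d+\theta_k)$, and take $\kappa_k=\bar\theta$.

Divide $I_k$ into four consecutive phases. In each, $s(\tau)$ is smooth and nondecreasing, equal to $0$ near the start and to $1$ near the end. Components of $X_k$ that are not listed vanish.

| Phase | $X_k$ | $\Psi_k$ |
|---|---|---|
| commit | $\dot y=Cs'(\psi(y)u-y)$ | $s\,\pi(\bar\theta-y)$ |
| read | $\dot d=s'\theta_k$ | $\pi\big(S(d+(1-s)\theta_k)-y\big)$ |
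| pay | $\dot\ell=s'\pi(S(d)-y)$ | $(1-s)\,\pi(S(d)-y)$ |
| reset | $\dot d=-s'\theta_k$ | $0$ |

In the last three phases the left side of (15) is zero. In the commit phase, put $r=\bar\theta-y$. The number $\psi(y)\bar\theta-y$ has the sign of $r$ and magnitude at least $|r|/3$. Convexity gives $r\pi'(r)\ge\pi(r)$, so the left side of (15) is at most
$$s'\,\pi(r)\,(1-Cs/3).$$
Here $\pi(r)$ is bounded on $O$, and the supremum of $s'$ over $\{s\le3/C\}$ tends to zero as $C\to\infty$. Thus (15) holds for large $C$.

For $\xi\in O$ and $\theta\in\mathcal B$, every argument of $S$ lies in $[-5R,5R]$. Property (i) now follows from (16).

For (ii), start at $\xi=0$ and $\ell=v_1+3$. While (17) holds, $|y|\le13R$ for every input, $|d|\le R$, and $d=0$ between gates.

Choose $\theta$ one coordinate at a time, setting the unchosen coordinates to zero. If the resulting solution terminates by time $t_*$, there is nothing more to prove. Otherwise, causality and uniqueness show that the value of $y$ after the $k$th commit phase does not depend on $\theta_k,\theta_{k+1},\dots$. Choose $\theta_k=\pm\delta_k$ with $\theta_ky\le0$. The pay phase then adds
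$$\pi_k(\theta_k-y)\ge\pi_k(\delta_k)\ge v_{k+1}-v_k$$
to $\ell$. By induction $\ell\ge v(\tau)+3-t$, so (17) persists. Summing the payments proves the finite case. In the infinite case, $\ell\to\infty$ as $t\to t_*$. ∎

### C. Proof of Lemma 2

Split the sequence in (12) into two infinite subsequences, the first of which still satisfies $\sum a_k^2=\infty$. Index the first by $k$, and call the coordinates along the second *spare*. Choose $\delta_k>0$ with
$$\sum\delta_k^2\le R^2/2,\qquad\sum a_k\delta_k=\infty.$$
Below, $\lambda$ denotes $2^{i+2}/R$ times the $i$th spare coordinate, with a new $i\ge1$ at each use. Any choice of values $|\lambda|\le2$ and $|\theta_k|\le\delta_k$ gives $|\theta|\le R$.

Append two states $\gamma,\nu$ to $\xi$. Multiply $Z$ by $[-1,1]^2$ and $O$ by $(-2,2)^2$, and keep $S,\psi,\bar\theta,\kappa_k$ as before. In gate $k$, write $a=a_k/4$ and $\delta=\delta_k$. For a large integer $N$, set
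$$h=\frac\delta{16N},\qquad\pi(r)=\frac{2a}N\big(\sqrt{r^2+h^2}-h\big),\qquad A(r)=a(\gamma r+12R).$$
Note that $A(r)\ge0$ on $O$ for $|r|\le6R$. The gate has the following phases, with the block commit–set–step repeated $N^2$ times.

| Phase | $X_k$ | $\Psi_k$ |
|---|---|---|
| open | $\dot\ell=-s'a\big(12R+\sqrt{36R^2\gamma^2+\delta^2/64}\big)$ | $sA(\bar\theta)$ |
| commit | $\dot y=Cs'(\psi(y)u-y)$ | $A(\bar\theta)+s\,\pi(\bar\theta-y)$ |
| set | $\dot\nu=s'\lambda$ | $A(\bar\theta)+\pi(\bar\theta-y)$ |
| step | $\dot\gamma=s'\nu/N$, $\ \dot\ell=-s'a(\nu y+2h)/N$ | $A(\bar\theta)+(1-s)\pi(\bar\theta-y)$ |
| read | $\dot d=s'\theta_k$ | $A\big(S(d+(1-s)\theta_k)\big)$ |
| pay | $\dot\ell=s'A(S(d))$ | $(1-s)A(S(d))$ |
| reset | $\dot d=-s'\theta_k$, $\ \dot\gamma=s'\lambda$ | $0$ |

*Verification of (15).* In the open phase, use $\gamma\bar\theta\le6R|\gamma|$. The commit phase is as in Lemma 1. In the step phase, the left side of (15) equals
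$$s'\Big[\frac aN\nu(\bar\theta-y)-\frac{2ah}N-\pi(\bar\theta-y)\Big],$$
which is nonpositive because $|\nu|\le2$. In the other phases it is zero.

*Parameter dependence.* The function $\Psi_k$ depends on $\theta$ only through $\theta_k$. On $O\times\mathcal B$, its derivative in $\theta_k$ has magnitude at most $2a+2a/N\le a_k$, and the term $A$ is affine in $\theta_k$. Moreover,
$$|\pi'(r)-\pi'(r')|\le\frac{4a}N\min\Big\{1,\frac{|r-r'|}h\Big\}\le4a\Big(\frac{16}\delta\Big)^\alpha N^{\alpha-1}|r-r'|^\alpha.$$
Since $\alpha<1$, the last coefficient is at most $a_k^{1+\alpha}$ for large $N$. With (12), this gives (2) and (11).

*Known parameter.* The functions $\Psi_k$ are bounded on $O\times H$ by a common constant $M$. Also $\dot V\le-\frac12$ for $\ell\ge1$, and $\dot x=-x$ for $\ell\le1$. Hence $|x(t)|\le\exp(M-t/2)|x(0)|$.

*Unknown parameter.* Consider the symmetric random walk with steps $\pm1/N$, started at $0$ and absorbed at $\pm1$. Let $F_j(\gamma)$ be the expected absolute value of the walk after $N^2$ steps, given position $\gamma$ after $j$ steps.

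Let $p_0$ be the probability of absorption within $N^2$ steps. Then $F_0(0)\ge p_0$. The mean square of the final position is the expected number of moves divided by $N^2$, so also $F_0(0)\ge1-p_0$. Thus $F_0(0)\ge\frac12$.

Choose the coordinates of $\theta$ in the order in which they first act, as in Lemma 1. Each gate starts with $\gamma=d=0$. In round $j$, the value of $y$ is fixed before the set phase. If $|\gamma|=1$, use $\lambda$ to set $\nu=0$. Otherwise set $\nu=\pm1$ so that
$$-\frac aN\nu y+a\delta F_j(\gamma+\nu/N)\ge a\delta F_{j-1}(\gamma).\tag{18}$$
One sign works because averaging over the two signs gives equality. After the last round, choose $\theta_k=\delta\operatorname{sign}\gamma$. In the reset phase, use $\lambda$ to return $\gamma$ to zero.

Summing (18) over the rounds shows that the gate adds to $\ell$ the amount
$$-\frac{a\delta}8-2aNh-\sum\frac aN\nu y+a\delta|\gamma|\ \ge\ -\frac{a\delta}4+a\delta F_0(0)\ \ge\ \frac{a\delta}4,$$
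where $\gamma$ is its value after the last round. By (18), the partial sums of $-a\nu y/N$ are at least $-a\delta$. The gate therefore never lowers $\ell$ by more than $14Ra\le14R\|T\|$.

Set $v_1=1$, $v_{k+1}=v_k+a_k\delta_k/16$ and $t_*=\frac12$. Start at $\xi=0$ and $\ell=4+14R\|T\|$. Then (17) persists, and $\ell\to\infty$ as $t\to t_*$ unless the solution terminates earlier. ∎
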